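\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\def\R{\mathbf{R}}
\def\E{\mathcal E}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\C{\mathcal C}
\def\Res{\mathcal R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Tikhonov regularization with a defect]{On Tikhonov regularization with a defect for focusing state equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pedregal's variant of Tikhonov regularization replaces the state equation $-\Delta u+\phi(u)=v$ in a regular bounded domain of $\R^N$ by a penalty on its $H^{-1}$ residual. Its optimal pairs are known to converge, along subsequences, if $\phi$ is non-decreasing and has growth at most $N/(N-2)$. Keeping this growth bound, we prove existence and strong subsequential convergence when $\phi(u)$ behaves like $-|u|^{p-1}u$ with $1<p<(N+3)/(N-1)$. In dimensions two and three this exponent cannot be increased: for pure powers with $p>5$, respectively $3<p<5$, there is a target for which no penalized problem has a solution. When $\phi$ is also $C^1$, with the matching growth of $\phi'$, we find the first-order term of the optimal value and a selection rule for the limits.
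\end{abstract}
\maketitle

\section{Introduction}
A state law can be enforced approximately, by adding a norm of its residual to the cost. States and controls are then independent variables, and all compactness has to be extracted from the new cost. We study for which non-linearities this is possible in the model problem
\begin{equation}\label{exact}
\hbox{Minimize in }(u,v)\in H^1_0(\Omega)\times L^2(\Omega):\quad
I[u,v]=\int_\Omega\Big(\frac12|u-\overline u|^2+\frac\mu2|v|^2\Big)dx
\end{equation}
under $-\Delta u+\phi(u)=v$ in a regular, bounded domain $\Omega\subset\R^N$. Pedregal \cite{pedregal} attaches to an arbitrary pair $(u,v)$ the \emph{defect} $w\in H^1_0(\Omega)$ given by
\begin{equation}\label{state}
-\Delta(u+w)+\phi(u)=v\hbox{ in }\Omega,
\end{equation}
and approximates \eqref{exact} by the problems
\begin{equation}\label{penal}
\hbox{Minimize in }(u,v)\in H^1_0(\Omega)\times L^2(\Omega):\quad
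I_\lambda[u,v]=I[u,v]+\frac\lambda2\int_\Omega|\nabla w|^2dx.
\end{equation}
He assumes that $\phi$ is smooth with growth at most $N/(N-2)$. He proves existence when $t\phi(t)\ge-C(1+t^2)$ \cite[Theorem 2.1]{pedregal}. For non-decreasing $\phi$, he shows that a subsequence of optimal pairs converges strongly, as $\lambda\to\infty$, to a solution of \eqref{exact} \cite[Theorem 5.1]{pedregal}.

Both hypotheses exclude the focusing terms $\phi(u)=-|u|^{p-1}u$, for which even the states of the control $v=0$ are unbounded in $H^1_0(\Omega)$. The Gagliardo--Nirenberg inequality easily handles $p<1+4/N$, the range suggested by scaling. It turns out that the method works up to the larger exponent
$$
p_N=\frac{N+3}{N-1}.
$$
Our results are the following.
\begin{enumerate}
\item Keep the growth bound of \cite{pedregal}, and let $\phi$ be continuous. Existence and strong subsequential convergence hold if $\phi$ is asymptotically a focusing power with $1<p<p_N$. They also hold under a one-sided condition which contains both hypotheses of \cite{pedregal} (Theorems \ref{existence} and \ref{main}).
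\item For the pure power, with $N=2$ and $p>p_2=5$, or with $N=3$ and $3=p_3<p<5$, there is in every domain a target for which \eqref{penal} has no solution, whatever $\lambda$ and $\mu$ are (Theorem \ref{sharp}).
\item In the situation of (1), if $\phi$ is $C^1$ and $\phi'$ has the matching growth, the controls converge in $H^1_0(\Omega)$, the defect is $O(1/\lambda)$, and the limit maximizes $\|\nabla v\|_{L^2}$ among the solutions of \eqref{exact}. This maximum gives the first-order term of the optimal value (Theorem \ref{main}).
\end{enumerate}
For $N=2,3$ and $p=p_N$ we show that the underlying a priori estimate fails, but we do not decide existence. For $N\ge4$ the growth bound is more restrictive than $p<p_N$, and we make no claim of sharpness.

The main difficulty comes from the defect. It perturbs the equation in $H^{-1}(\Omega)$ only, so Pohozaev's identity acquires an error of the size of $\|\phi(u)\|_{L^2}$, which can be much larger than the energy. We bound this norm by an induction on scales, based on the way the stress-energy tensor forces the energy to spread. This is done in Section \ref{estimate}. Existence, optimality and non-existence are treated in Section \ref{pairs}, and the limit $\lambda\to\infty$ in Section \ref{limit}.

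The control of equations with many states goes back to Lions \cite{lions}; see also \cite{bonnans}, \cite{ckp}, \cite{fursikov}. In Lions' treatment of $-\Delta u-u^3=v$, compactness comes from an $L^6$ tracking term, and the residual is penalized in $L^2$. Recently Vexler \cite{vexler} treated the quadratic cost, with a different penalization, for $\phi'$ bounded from below. He needs no upper growth bound, but focusing powers are excluded. Solutions of semilinear tracking problems need not be unique \cite{pighin}, which is why a selection rule is of interest. Several of our tools adapt ideas from other fields. Lemma \ref{rank} is a version, for sequences of approximate solutions, of the relation between rank and dimension for divergence-free measures \cite{adhr}; martingales and averages over scales are used for dimension bounds in \cite{asw}, \cite{hochman}. The symmetrization in Lemma \ref{twopoint} is modeled on interaction Morawetz estimates \cite{ckstt}. Chains of bumps of alternating sign appear in \cite{mpw}.

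\section{The main estimate}\label{estimate}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Except in Theorem \ref{sharp}, we always assume:
\begin{enumerate}
\item[(H1)] $\Omega\subset\R^N$, $N\ge2$, is a bounded $C^2$ domain, $\overline u\in L^2(\Omega)$, and $\mu,\lambda>0$;
\item[(H2)] $\phi$ is continuous and $|\phi(t)|\le C(1+|t|^r)$, where $r=N/(N-2)$ if $N\ge3$, and $r\in(1,\infty)$ is arbitrary if $N=2$;
\item[(H3)] one of the following holds:
\begin{enumerate}
\item[(a)] $t\phi(t)\ge-C(1+|t|^{q+1})$ for some $1\le q<1+4/N$;
\item[(b)] for some $1<p<p_N$, the quotient $\phi(t)/(|t|^{p-1}t)$ has finite, negative limits as $t\to+\infty$ and as $t\to-\infty$.
\end{enumerate}
\end{enumerate}
Both hypotheses of \cite{pedregal} imply (a) with $q=1$. If $N\ge5$, (a) follows from (H2). By (H2), $u\mapsto\phi(u)$ is continuous from $H^1_0(\Omega)$ to $L^2(\Omega)$ and bounded on bounded sets. In particular \eqref{state} gives $z:=u+w\in H^2(\Omega)$.

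\begin{theorem}\label{apriori}
For every $M$ there is $C=C(\Omega,\phi,M)$ such that, if $u,w\in H^1_0(\Omega)$ and $v\in L^2(\Omega)$ satisfy \eqref{state} and
\begin{equation}\label{bound}
\|u\|_2+\|v\|_2+\|\nabla w\|_2\le M,
\end{equation}
then $\|\nabla u\|_2+\|\phi(u)\|_2+\|u+w\|_{H^2}\le C$.
\end{theorem}

It is enough to bound either $\|\nabla u\|_2$ or $\|\phi(u)\|_2$. In case (a), testing \eqref{state} with $u$ and using the Gagliardo--Nirenberg inequality gives
$$
\|\nabla u\|_2^2\le M\|\nabla u\|_2+C+C\|\nabla u\|_2^{N(q-1)/2},
$$
and $N(q-1)/2<2$. The rest of this section proves case (b). All triples $(u,v,w)$ satisfy \eqref{state} and \eqref{bound} and are extended by zero, and constants may depend on $\Omega$, $\phi$, $M$. We put
$$
f=-\phi,\quad F(t)=\int_0^tf,\quad \kappa=2+\frac4{p-1}-N,\quad D=1+\|u\|_{2p}^p .
$$
The condition $p<p_N$ means that $\kappa>1$. Moreover $p\le r$, so that $\kappa\ge2$ if $N\ge4$.

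\subsection{The stress-energy tensor}
Let $g=|\nabla u|^2+|u|^{p+1}$. Since $-\Delta z=f(u)+v$ and $\|z\|_2\le C$, we have $\|\nabla z\|_2^2\le CD$. Also $\int|u|^{p+1}\le MD$. The tensor
$$
T=\nabla z\otimes\nabla z+\big(F(u)-\tfrac12|\nabla z|^2\big)\Id
$$
belongs to $W^{1,1}(\Omega)$. With $\mathbf n$ the outer normal,
$$
\dv T=-f(u)\nabla w-v\nabla z\hbox{ in }\Omega,\qquad T\mathbf n=\tfrac12|\nabla z|^2\mathbf n\hbox{ on }\partial\Omega .
$$
Let $\sigma$ be the sum of the measures $|\dv T|\,dx$ on $\Omega$ and $\frac12|\nabla z|^2d\mathcal H^{N-1}$ on $\partial\Omega$. The first has mass at most $CD$. So has the second, by the divergence theorem for $TY$, with $Y$ a $C^1$ extension of $\mathbf n$. Hence, for all $C^1$ vector fields $X$,
\begin{equation}\label{stress}
\Big|\int T:\nabla X\,dx\Big|\le\int|X|\,d\sigma,\qquad \int g\,dx+\sigma(\R^N)\le CD .
\end{equation}
Since $1/(N+\kappa)=1/2-1/(p+1)$, we can write $T=S+\frac h{p+1}\Id$, where
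$$
S=\nabla z\otimes\nabla z-\frac{|\nabla z|^2}{N+\kappa}\Id,\qquad h=(p+1)F(u)-|\nabla z|^2 .
$$
Testing \eqref{state} with $\psi u$, for Lipschitz $\psi$, yields
\begin{equation}\label{equip}
\Big|\int\psi h\Big|\le\int R|\psi|+\int|u||\nabla z||\nabla\psi|,
\end{equation}
where $R=|(p+1)F(u)-uf(u)|+|uv|+|\nabla z||\nabla w|$.

We have $\tr S=\kappa|\nabla z|^2/(N+\kappa)$. As $\kappa>1$, $S$ takes values in the closed convex cone of symmetric matrices
$$
\C=\{P: P+(\tr P)\Id\ge0\}.
$$
On $\C$ we have $|P|\le C\tr P$, and every eigenvalue is at least $-\tr P$. Therefore
\begin{equation}\label{cone}
P\in\C,\quad \operatorname{rank}P\le d\quad\Longrightarrow\quad P\le d\,(\tr P)\Id .
\end{equation}

\subsection{Blow-up limits}
Fix a cube $Q_0\supset\Omega$ of side $s_0$. For a cube $Q$ parallel to it, of side $s\le s_0$, let $Q^*$ be the concentric open cube of side $3s$, and set
$$
G(Q)=\int_{Q^*}g+s\,\sigma(Q^*),\qquad \E(Q)=s^\kappa G(Q),\qquad \M(Q)=s^{\kappa-2}\int_{Q^*}u^2 .
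$$
The scaling $\hat u=s^{2/(p-1)}u(x_0+s\,\cdot)$ multiplies the integrals of $u^2$, $g$ and $|u|^{2p}$ by $s^{\kappa-2}$, $s^\kappa$ and $s^{\kappa+2}$, respectively. In particular, $\M\le C\E^{2/(p+1)}$ by H\"older's inequality.

Consider any sequence of triples and of cubes $Q_n=x_n+s_nU$, with $U$ the unit cube, such that $\E_n=\E(Q_n)\to\infty$. Then $G_n=G(Q_n)\to\infty$, and
$$
\varepsilon_n=(\M(Q_n)/\E_n)^{1/2}\to0 .
$$
Define measures on $U^*$ by $S_n(A)=G_n^{-1}\int_{x_n+s_nA}S$, and likewise $g_n$ and $h_n$. By (b), $(p+1)F(t)-tf(t)=o(|t|^{p+1})$ at infinity. Together with \eqref{bound}, this gives
$$
\int_{Q_n^*}R=o(G_n),\qquad \frac1{s_n}\int_{Q_n^*}|u||\nabla z|\le C\varepsilon_nG_n .
$$
Thus, by \eqref{equip}, there are numbers $\delta_n\to0$, $\delta_n\ge\varepsilon_n$, such that
\begin{equation}\label{hn}
\Big|\int\psi\,dh_n\Big|\le\delta_n\|\psi\|_\infty+C\varepsilon_n\|\nabla\psi\|_\infty
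\end{equation}
for Lipschitz $\psi$ with compact support in $U^*$. Let $0\le\chi\in C_c^\infty(U^*)$. Apply the rescaled forms of \eqref{stress} to $\chi X$ and of \eqref{equip} to $\dv(\chi X)$. We obtain positive measures $\Lambda_n$, of mass at most $C(\chi)$, such that for all smooth $X$
\begin{equation}\label{Sn}
\Big|\int\chi\nabla X:dS_n\Big|\le\int\big(|X|+\delta_n|\nabla X|+\varepsilon_n|\nabla^2X|\big)\,d\Lambda_n .
\end{equation}

Along a subsequence, $S_n$ and $g_n$ converge weakly-$*$ in $U^*$ to measures $S_\infty$ and $g_\infty$. The first is $\C$-valued, and we put $e=\tr S_\infty$. We have
\begin{equation}\label{lim}
e(U^*)\le C,\qquad |\dv(\chi S_\infty)|(\R^N)\le C(\chi),\qquad g_\infty\le Ce,
\end{equation}
with constants independent of the sequence. The last inequality follows from \eqref{hn}, \eqref{bound} and $|t|^{p+1}\le C(F(t)+C)$. By \eqref{cone}, $S_\infty\le Ne\,\Id$. This improves when the $L^2$ norm of the state is small compared with the energy.

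\begin{lemma}\label{rank}
Let $1\le d<N$ be an integer, and $\gamma<1-2/(d+1+\kappa)$. If $\M(Q_n)\le\E_n^\gamma$ for all $n$, then $S_\infty\le d\,e\,\Id$.
\end{lemma}
\begin{proof}
Suppose not. Then there are a unit vector $\omega$ and $0\le\chi\in C_c^\infty(U^*)$ such that $\ell(\int\chi\,dS_\infty)>0$, where $\ell(P)=\omega\cdot P\omega-d\tr P$. Normalize $\chi\tr S_n$ to a probability measure $\PP$, with expectation $\EE$. The normalizing factor is bounded, and we absorb it in $\Lambda_n$. Let $P$ be the density of $S_n$ with respect to $\tr S_n$. It takes values in the compact convex set $\C\cap\{\tr=1\}$, and there is $\eta>0$ with $\EE\,\ell(P)\ge2\eta$ for large $n$.

Choose $0<d'<d''<d+1$ with $\gamma<1-2/(d'+\kappa)$, and let $\rho=\E_n^{-1/(d'+\kappa)}$. Then $\rho\to0$ and $\varepsilon_n/\rho\to0$.

\emph{Step 1: up to a mass $o(1)$, $\PP$ is carried by $C\rho^{-d'}$ cubes of side $\rho$.} Divide $Q_n^*$ into equal cubes $q$ of side $l\in[\rho s_n/2,\rho s_n]$. Call $q$ heavy if $l^\kappa\int_qg>1$. There are at most $\rho^\kappa\E_n=\rho^{-d'}$ heavy cubes. On any other cube, the rescaled function has $L^{p+1}(U)$ norm at most $1$. The embedding $H^1(U)\subset L^{p+1}(U)$ is compact, so for every $\tau>0$
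$$
\int_U|\hat u|^{p+1}\le\|\hat u\|_{L^{p+1}(U)}^2\le\tau\int_U|\nabla\hat u|^2+C_\tau\int_U\hat u^2 .
$$
Scaling back and summing, the integral of $|u|^{p+1}$ over these cubes is at most $(\tau+4C_\tau\varepsilon_n^2/\rho^2)G_n$. It is therefore $o(G_n)$, and so is that of $|F(u)|$. Let $H\subset U^*$ be the rescaled union of the heavy cubes. Using \eqref{hn} with $\psi=\chi\min\{1,\dist(\cdot,H)/\rho\}$, we get $\int\psi\,d\tr S_n\to0$. This proves the assertion.

\emph{Step 2: a martingale.} Let $t\in(0,1/4)$ and an integer $B\ge1/t$ be parameters, to be fixed independently of $n$. Define $J$ by $B^{-J-1}<\rho\le B^{-J}$. Let $q_j(x)$ be the cube of side $B^{-j}$ containing $x$ in a translate of the $B$-adic grid. By averaging over translations in $[0,1)^N$, we can choose the grid so that
\begin{equation}\label{shift}
\EE\,\#\{0\le j<J:\dist(x,\partial q_j(x))<2tB^{-j}\}\le4NtJ .
\end{equation}
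The $\PP$-averages $P_j(x)$ of $P$ over $q_j(x)$ form a bounded martingale. Let $\mathcal A$ be the event that $\ell(P_j)>\eta$ for all $j\le J$. Stop at the first $j$ with $\ell(P_j)\le\eta$, or else at $J$. Since $\ell(P_j)\le N$, we get $2\eta\le\eta+N\PP(\mathcal A)$. So $\PP(\mathcal A)\ge\eta/N$.

\emph{Step 3: one scale.} We claim that there are $C_1=C_1(N)$, and $k\in\mathbf N$, $\tau>0$ independent of $n$, with the following property. Let $q$ be a cube of generation $j<J$, with $\PP(q)>0$, on which $\ell(P_j)>\eta$ and
\begin{equation}\label{good}
\EE\big[\,|P_{j+k}-P_j|^2\,\big|\,q\big]\le\tau,\qquad
(B^{-j}+\delta_n+\varepsilon_n/\rho)\Lambda_n(q)\le\tau\PP(q).
\end{equation}
Then each cube $q'\subset q$ of generation $j+1$ with $\dist(q',\partial q)\ge tB^{-j}$ satisfies
\begin{equation}\label{drop}
\PP(q')\le C_1(tB)^{-d-1}\PP(q).
\end{equation}

Indeed, take a sequence of such cubes with $k\to\infty$ and $\tau\to0$, and rescale them to the open unit cube. Along a subsequence, $q'$ has a fixed position, the conditional measures $\PP(\cdot|q)$ converge weakly-$*$ to some $\nu$ of mass at most $1$, and $P_j\to P_*$. For a test field $X$ in the unit cube, \eqref{Sn} and the second inequality in \eqref{good} show that the conditional mean of $P:\nabla X$ tends to zero. In this mean we may replace $P$ by $P_{j+k}$ with an error $O(B^{-k})$, and then by $P_j$ with an error $O(\sqrt\tau)$. Hence $P_*\nabla\nu=0$.

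Since $\ell(P_*)\ge\eta$, \eqref{cone} shows that $P_*$ has rank at least $d+1$. So $\nu$ is invariant, inside the cube, under translations in a subspace of dimension $d+1$. The closure of the rescaled $q'$ has at least $c(N)(tB)^{d+1}$ disjoint translates by vectors of that subspace of length less than $t$. Its measure is thus at most $c(N)^{-1}(tB)^{-d-1}$. The claim follows by contradiction, with $C_1=2/c(N)$.

\emph{Step 4: all scales.} Call $j<J$ exceptional for $x$ if it is counted in \eqref{shift}, or if $q_j(x)$ violates \eqref{good}. Martingale differences are orthogonal, so $\sum_j\EE|P_{j+k}-P_j|^2\le Ck$. The expected number of violations of \eqref{good} is therefore at most
$$
C\tau^{-1}\big(k+J(\delta_n+\varepsilon_n/\rho)\big)=o(J).
$$
For large $n$, the expected number of exceptional indices is at most $5NtJ$. By Markov's inequality, there is $\mathcal A'\subset\mathcal A$ with $\PP(\mathcal A')\ge\eta/(2N)$ whose points have at most $10N^2tJ/\eta$ of them. At the other indices \eqref{drop} applies to $q_{j+1}(x)\subset q_j(x)$. Fix first $t$ small and then $B$ large so that
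$$
10N^2t<\eta,\qquad \big(C_1(tB)^{-d-1}\big)^{1-10N^2t/\eta}\le B^{-d''}.
$$
Then $\PP(q_J(x))\le B^{-d''J}\le(B\rho)^{d''}$ on $\mathcal A'$. Step 1 now gives
$$
\eta/(2N)\le o(1)+C\rho^{-d'}(B\rho)^{d''}\to0,
$$
a contradiction.
\end{proof}

In dimension three, the inequality $S_\infty\le3e\,\Id$ leads only to a decay of order $1/3$ for the measure of balls, which is too weak for our purpose. On average the decay is faster.

\begin{lemma}\label{twopoint}
Let $N=3$, $\beta=0.547$, and $0\le\chi\in C_c^\infty(U^*)$. Then
$$
\iint\frac{\chi(x)\chi(y)}{|x-y|^\beta}\,de(x)\,de(y)\le C(\chi).
$$
\end{lemma}
\begin{proof}
For unit vectors $a$, $b$, put
\begin{gather*}
X_b(x)=|x|^{-\beta}\Big(43\,x-10\frac{(b\cdot x)^2}{|x|^2}\,x+16\,(b\cdot x)\,b\Big),\\
\Gamma(x;a,b)=\big(a\otimes a-\tfrac14\Id\big):\nabla X_b(x).
\end{gather*}
With $\xi=a\cdot x/|x|$, $\eta=b\cdot x/|x|$ and $\zeta=a\cdot b$, differentiation gives
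\begin{align*}
|x|^\beta\Gamma={}&43\Big(\frac{1+\beta}4-\beta\xi^2\Big)
-10\Big(\frac{1+\beta}4\eta^2+2\xi\eta\zeta-(2+\beta)\xi^2\eta^2\Big)\\
&+16\Big(\zeta^2-\beta\xi\eta\zeta-\frac14+\frac\beta4\eta^2\Big).
\end{align*}
Write $s=\xi\eta$ and $t=\zeta-s$, so that $t^2\le(1-\xi^2)(1-\eta^2)$. Then, all decimals being exact,
\begin{align*}
\tfrac12|x|^\beta\big(\Gamma(x;a,b)&+\Gamma(-x;b,a)\big)\\
&=0.03+12.60025(1-\xi^2)(1-\eta^2)+0.11775s^2+3.248st+16t^2\\
&\ge0.03+0.11775s^2+3.248st+28t^2\ \ge\ 0.03,
\end{align*}
because $3.248^2<11<4\cdot0.11775\cdot28$.

Let $\tilde S$ be a mollification of $\chi S_\infty$, and $A=\tilde S+(\tr\tilde S)\Id$. Then $A\ge0$, $\tr A=4\tr\tilde S$, and $\tilde S=A-\frac14(\tr A)\Id$. Take a measurable spectral decomposition $A=\sum_i\alpha_i\,a_i\otimes a_i$. The fields $X_b$ are locally bounded, uniformly in $b$, and belong to $W^{1,1}_{loc}$. By \eqref{lim},
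$$
\int\tilde S(x):\nabla X_b(x-y)\,dx\le C(\chi)\qquad(y\in U^*).
$$
Take $b=a_j(y)$, multiply by $\alpha_j(y)$, sum, and integrate:
$$
\sum_{i,j}\iint\alpha_i(x)\alpha_j(y)\,\Gamma(x-y;a_i(x),a_j(y))\,dx\,dy\le C(\chi).
$$
Exchanging $(x,i)$ and $(y,j)$ and averaging, we see that the left side is at least $0.03\iint|x-y|^{-\beta}\tr A(x)\tr A(y)\,dx\,dy$. Lower semicontinuity removes the mollification.
\end{proof}

\subsection{Induction on scales}
Since $\kappa>1$, we can fix $\delta\in(0,1)$ such that
$$
(1-\delta)(\kappa+1)>2,\qquad \gamma_1:=\frac13+2\delta<\frac\kappa{\kappa+2},
$$
and also $(1-\delta)(\kappa+1/N)>2$ if $N\ge4$. Put $\gamma_2=1/2$. Then $\gamma_d<1-2/(d+1+\kappa)$ for $d=1,2$.

Given an integer $K\ge2$, the children of $Q$ are the $K^N$ equal cubes $Q'$ into which it is divided. With $\theta(Q')=G(Q')/G(Q)$, we have
\begin{equation}\label{child}
\E(Q')=K^{-\kappa}\theta(Q')\E(Q),\quad \sum_{Q'}\theta(Q')\le3^N,\quad \sum_{Q'}\M(Q')\le3^NK^{2-\kappa}\M(Q).
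\end{equation}

\begin{proposition}\label{decay}
There is $C_0$ with the following property. For every $K\ge2$ there is $L\ge2$ such that, for every triple and every cube with $\E(Q)\ge L$:
\begin{enumerate}
\item[(i)] $\max\theta(Q')\le C_0K^{-1/N}$;
\item[(ii)] $\max\theta(Q')\le C_0K^{-1/d}$, if $d\in\{1,2\}$, $d<N$ and $\M(Q)\le\E(Q)^{\gamma_d}$;
\item[(iii)] $\sum\theta(Q')^2\le C_0K^{-\beta}$, if $N=3$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to bound the upper limits of these quantities along blow-up sequences, for fixed $K$, with constants independent of $K$. The measure $\sigma$ contributes at most $3^N/K$ to $\sum\theta(Q')$, which is harmless. By \eqref{lim}, the contribution of $g$ to $\theta(Q')$ has upper limit at most $Ce(V)$, where $V$ is the closure of the rescaled $(Q')^*$. These cubes $V$ have side $3/K$ and bounded overlap. They lie in the closed cube of side $2$ concentric with $U$, and we fix $\chi$ equal to $1$ there. Lemma \ref{twopoint} gives $\sum e(V)^2\le CK^{-\beta}$, which proves (iii).

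We know that $S_\infty\le d\,e\,\Id$, with $d=N$ in case (i), and by Lemma \ref{rank} in case (ii). For $x_0\in U$ and $\rho>0$, the field $X=(\rho^2+|x-x_0|^2)^{-1/(2d)}(x-x_0)$ is bounded on $U^*$, uniformly in $\rho$, and
$$
\nabla X:S_\infty\ge\rho^2(\rho^2+|x-x_0|^2)^{-1-1/(2d)}\,e .
$$
So \eqref{lim} gives $(\chi e)(B_\rho(x_0))\le C\rho^{1/d}$, and $e(V)\le CK^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{apriori} in case (b)]
Say that a function $W\ge0$ of cubes \emph{propagates} at $Q$ if
$$
K^{\kappa+2}\sum_{Q'}W(Q')\le\tfrac12W(Q).
$$
Let $\E(Q)\ge L$. By \eqref{child} and Proposition \ref{decay}, the left side is at most $CK^\alpha W(Q)$, with $C$ independent of $K$, in the following cases:
$$
\begin{array}{l|l|l}
W&\hbox{condition}&\alpha\\ \hline
\E^a,\ a>1&\max\theta\le C_0K^{-1/d}&2-(a-1)(\kappa+1/d)\\
\E^{2-\delta}\M&\max\theta\le C_0K^{-1}&4-(2-\delta)(\kappa+1)\\
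\E^{2.34}&N=3&2-1.34\kappa-0.34/3-\beta\\
\E^{2.32}\M^{0.04}&N=3,\ \max\theta\le C_0K^{-1/2}&1.88-1.36\kappa-0.96\beta
\end{array}
$$
The third line uses $\sum\theta^{2.34}\le(\max\theta)^{0.34}\sum\theta^2$. The fourth uses H\"older's inequality,
$$
\sum\theta^{2.32}\M^{0.04}\le(\max\theta)^{0.4}\Big(\sum\theta^2\Big)^{0.96}\Big(\sum\M\Big)^{0.04}.
$$
We need the first line for $(a,d)=(7/3,2)$, for $(2-\delta,1)$ and, if $N\ge4$, for $(2-\delta,N)$. In all these cases, and in the second line, $\alpha<0$. The same holds in the last two lines, since $\kappa>1$, $\beta>0.66-0.34/3$ and $0.96\beta>0.52$. Fix $K$ so large that $CK^\alpha\le1/2$ in every case. This also fixes $L$.

If $\E(Q_0)<L$, then $\|\nabla u\|_2\le C$ and we are done. Otherwise call $Q_0$ \emph{active}, and call a child $Q'$ of an active cube active if $\E(Q')\ge L$. There are finitely many active cubes, because $\E(Q)\le Cs^\kappa D$. On them define
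$$
\N(Q)=1+K^{\kappa+2}\sum_{Q'\text{ active}}\N(Q').
$$
The inactive children of active cubes tile $Q_0$. On such a child, of side $s'$, Sobolev's inequality for $\hat u$ gives $\int_{Q'}|u|^{2p}\le C(L)(s')^{-\kappa-2}$, since $p\le r$. Consequently
\begin{equation}\label{count}
(D-1)^2=\int|u|^{2p}\le C\N(Q_0).
\end{equation}

We bound $\N$ by induction, starting from the smallest active cubes. The inductive step is this: if $W$ propagates at $Q$, $W(Q)\ge2$, and $\N\le W$ on the active children of $Q$, then $\N(Q)\le1+W(Q)/2\le W(Q)$. Using (i), we obtain on all active cubes
$$
\N\le\E^{7/3}\quad(N=2),\qquad \N\le\E^{2.34}\quad(N=3),\qquad \N\le\E^{2-\delta}\quad(N\ge4).
$$
Next we claim that, for $N\le3$,
\begin{equation}\label{second}
\N\le\E^{7/3}+\E^{2.32}\M^{0.04}.
\end{equation}
Only $N=3$ needs a proof. At a cube with $\M>\E^{1/2}$, \eqref{second} follows from $\N\le\E^{2.34}$. At any other cube, (ii) holds with $d=2$, so the right side propagates and the inductive step applies.

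Finally we claim that, in every dimension,
\begin{equation}\label{third}
\N\le\E^{2-\delta}(1+2\M).
\end{equation}
Let $N\le3$. At a cube with $\M>\E^{\gamma_1}$, the two terms in \eqref{second} are at most $\E^{2-2\delta}\M$ and $\E^{2-1.92\delta}\M$, and \eqref{third} follows. At any other cube, (ii) holds with $d=1$, and the right side of \eqref{third} propagates.

By \eqref{stress} and \eqref{bound}, $\E(Q_0)\le CD$ and $\M(Q_0)\le C$. Thus \eqref{count} and \eqref{third} give $(D-1)^2\le CD^{2-\delta}$. Hence $D$, and with it $\|\phi(u)\|_2$, is bounded.
\end{proof}

\section{Optimal pairs}\label{pairs}
\subsection{Existence}
Let $m$ and $m_\lambda$ be the infima in \eqref{exact} and \eqref{penal}. The pair $(0,\phi(0))$ has zero defect, so $0\le m_\lambda\le m<\infty$.

\begin{theorem}\label{existence}
Under (H1)--(H3), problems \eqref{exact} and \eqref{penal} have optimal pairs.
\end{theorem}
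\begin{proof}
A minimizing sequence for either problem satisfies \eqref{bound}, with $w_j=0$ in the case of \eqref{exact}. By Theorem \ref{apriori}, along a subsequence $u_j\rightharpoonup u$ and $w_j\rightharpoonup w$ in $H^1_0(\Omega)$, $u_j\to u$ a.e., and $v_j\rightharpoonup v$ in $L^2(\Omega)$. Being bounded in $L^2(\Omega)$, $\phi(u_j)$ converges weakly to $\phi(u)$. So \eqref{state} passes to the limit, and weak lower semicontinuity shows that $(u,v)$ is optimal.
\end{proof}

\subsection{Optimality}
For finer information we use the additional hypothesis
\begin{equation}\label{C1}
\phi\in C^1(\R),\qquad |\phi'(t)|\le C(1+|t|^{r-1}).
\end{equation}
The last identity in the next statement appears in \cite[Theorem 2.2]{pedregal}.

\begin{lemma}\label{optimality}
Assume also \eqref{C1}. The optimal controls of \eqref{exact}, and those of \eqref{penal} for all $\lambda\ge1$, form a bounded subset of $H^2(\Omega)\cap H^1_0(\Omega)$. Optimal pairs of \eqref{penal} satisfy $\lambda w=-\mu v$.
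\end{lemma}
\begin{proof}
These pairs satisfy \eqref{bound} with a common $M$, so their states are bounded in $H^1_0(\Omega)$. By \eqref{C1}, multiplication by $\phi'(u)$ is then uniformly bounded from $H^1_0$ to $L^2$, and by duality from $L^2$ to $H^{-1}$. It is the derivative of $u\mapsto\phi(u)$.

Let $Z\in H^2\cap H^1_0$. Replace $u$ by $u+tZ$, keep $w$, and define the control by \eqref{state}. In both problems, differentiation at $t=0$ gives
$$
\int_\Omega\big[(u-\overline u)Z+\mu v(-\Delta Z+\phi'(u)Z)\big]dx=0 .
$$
So $v$ is the solution by transposition of $-\Delta v=(\overline u-u)/\mu-\phi'(u)v$ with zero boundary values. The right side is bounded in $H^{-1}$, so $v$ is bounded in $H^1_0$. The right side is then bounded in $L^2$, so $v$ is bounded in $H^2$.

In \eqref{penal} we may also keep $u$ and replace $(v,w)$ by $(v-t\Delta Z,w+tZ)$. This gives $\int(\mu v+\lambda w)\Delta Z=0$ for all $Z$.
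\end{proof}

\subsection{Beyond the threshold}
In the next result (H2) and (H3) are dropped. The exponent is below the Sobolev exponent, so $\phi(u)\in H^{-1}(\Omega)$ and the defect is still well defined. For $N=2$, (H2) does hold.

\begin{theorem}\label{sharp}
Let $N\in\{2,3\}$, let $\Omega$ be any bounded $C^2$ domain, and let $\phi(t)=-|t|^{p-1}t$, with $p<5$ if $N=3$.
\begin{enumerate}
\item If $p\ge p_N$, the conclusion of Theorem \ref{apriori} is false.
\item If $p>p_N$, there is a Lipschitz target $\overline u$ such that, for all $\lambda,\mu>0$, the infimum in \eqref{penal} is zero and is not attained.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Res(u)=-\Delta u+\phi(u)$, so that $\|\nabla w\|_2=\|\Res(u)-v\|_{H^{-1}}$. For subcritical $p$, the equation $-\Delta\Psi=\Psi^p$ has a positive solution $\Psi(t,y)$ in $H^1_0((0,\pi)\times\R^{N-1})$ (\cite{esteban}, \cite{lien}). Its odd, $2\pi$-periodic extension in $t$ is a $C^2$ solution of $\Res(\Psi)=0$, and tends to zero as $|y|\to\infty$. Comparison with $\cos(t/2-\pi/4)e^{-|y|/4}$ on the slab, and Schauder estimates, show that $\Psi$ and its first two derivatives decay exponentially in $|y|$.

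Place the origin in $\Omega$ and use coordinates $(\vartheta,y)$. Here $(\varrho,\vartheta)$ are polar coordinates in the $(x_1,x_2)$-plane, $y=\varrho$ if $N=2$, and $y=(\varrho,x_3)$ if $N=3$. Take a ball $\Sigma\Subset\{\varrho>0\}\subset\R^{N-1}$ such that the annulus or solid torus $O=\{y\in\Sigma\}$ is compactly contained in $\Omega$. Let $0\le\zeta\le1$ be smooth, supported in the unit ball of $\R^{N-1}$, and equal to $1$ near $0$.

\emph{Step 1: rings.} For $y_0$ near $\partial\Sigma$, with radial coordinate $\varrho_0$, and a large integer $k$, put $\epsilon=\varrho_0/k$ and
$$
\Psi_k=\epsilon^{-2/(p-1)}\,\Psi\Big(k\vartheta,\frac{y-y_0}\epsilon\Big)\,\zeta\big(\sqrt k\,(y-y_0)\big).
$$
We have $\Delta=\Delta_y+\varrho^{-1}\partial_\varrho+\varrho^{-2}\partial_\vartheta^2$ and $k^2\varrho^{-2}-\epsilon^{-2}=O(k^2|y-y_0|)$. The terms produced by the cut-off are exponentially small. Hence
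$$
|\Res(\Psi_k)|\le Ck^{1+2/(p-1)}e^{-ck|y-y_0|}.
$$
This residual is odd and $2\pi/k$-periodic in $\vartheta$. Poincar\'e's inequality on each period gives $\|\Res(\Psi_k)\|_{H^{-1}}\le Ck^{-1}\|\Res(\Psi_k)\|_2$. With $\alpha=\frac{N-1}2-\frac2{p-1}\in[0,1)$, we find, uniformly in $y_0$,
\begin{equation}\label{ring}
\|\Psi_k\|_2+\|\Res(\Psi_k)\|_{H^{-1}}\le Ck^{-\alpha},\qquad \|\nabla\Psi_k\|_2\ge ck^{1-\alpha}.
\end{equation}
The pairs $(\Psi_k,0)$ prove (1). From now on $p>p_N$, that is, $\alpha>0$.

\emph{Step 2: the target.} Minimizing the Sobolev quotient among functions independent of $\vartheta$ gives a positive solution $\overline u\in C^1(\overline O)$ of $\Res(\overline u)=0$ in $O$ which vanishes on $\partial O$. Extend it by zero. In $\Omega$ we then have $\Res(\overline u)=-\nu$, where $\nu$ is the measure $|\nabla\overline u|\,d\mathcal H^{N-1}$ on $\partial O$. Its mass is $\int\overline u^p>0$. So no pair has $I_\lambda=0$. It remains to find $u_k\to\overline u$ in $L^2$ with $\Res(u_k)\to0$ in $H^{-1}$.

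\emph{Step 3: rings which cancel $\nu$.} Let $n=\lceil\log^2k\rceil$. Divide $\partial\Sigma$ into its two points if $N=2$, and into $n$ equal arcs if $N=3$. Let $\nu_i$ be the $\nu$-mass of the $i$-th part of $\partial O$; for $N=3$, $\nu_i\le C/n$. Move the midpoint of each part of $\partial\Sigma$ outwards by $1/n$, to a point $y_i$. Let $\Psi_{k,i}$ be the ring at $y_i$, with parameter $\epsilon_i$. For large $k$, these rings and $\overline u$ have disjoint supports in $\Omega$.

For $0\le A_i\le1$, set
$$
Z_i=A_i\zeta\big((y-y_i)/\epsilon_i\big),\qquad H_i=\Res(\Psi_{k,i}-Z_i)-\Res(\Psi_{k,i}).
$$
The function $H_i$ is supported in the tube $|y-y_i|\le\epsilon_i$, is $2\pi/k$-periodic in $\vartheta$, and satisfies $|H_i|\le CA_ik^2$. Since $\int\Delta Z_i=0$ and $\phi(s-t)-\phi(s)\ge c|s|^{p-1}t$ for $t\ge0$, we have $\int H_i\ge cA_ik^{3-N}$. For large $k$ we can therefore choose $A_i$, by continuity, so that
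$$
\int H_i=\nu_i,\qquad A_i\le C\nu_ik^{N-3}=o(1),\qquad |H_i|\le C\nu_ik^{N-1}.
$$
By periodicity, the measures $\tau_k=\sum_iH_i\,dx-\nu$ tend weakly-$*$ to zero. They have bounded variation and are supported in a fixed compact subset of $\Omega$.

We claim that $\tau_k\to0$ in $H^{-1}$. We have $\|\tau_k\|_{H^{-1}}^2=\iint\mathcal G\,d\tau_k\,d\tau_k$, where the Green function $\mathcal G$ is continuous off the diagonal. It is thus enough to prove that
\begin{equation}\label{diag}
\lim_{\rho\to0}\limsup_{k\to\infty}\ \sup_x\int_{B_\rho(x)}\mathcal G(x,x')\,d|\tau_k|(x')=0 .
\end{equation}
If $N=2$, this follows from $|\tau_k|(B_\rho)\le C\rho$ and $\mathcal G\le C|x-x'|^{-1/2}$. If $N=3$, then $\mathcal G\le|x-x'|^{-1}$ and $\nu(B_\rho)\le C\rho^2$. A ball $B_\rho$ meets at most $C(1+n\rho)$ tubes, so
$$
\int_{B_\rho}\sum_i|H_i|\le C\min\{\rho^2+\rho/n,\ k^2\rho^3/n\}.
$$
Summing over dyadic shells bounds the integral in \eqref{diag} by $C(\rho+n^{-1}\log k)$. This proves the claim.

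Let $u_k=\overline u+\sum_i(\Psi_{k,i}-Z_i)$. Then $\Res(u_k)=\tau_k+\sum_i\Res(\Psi_{k,i})$. By \eqref{ring} and $nk^{-\alpha}\to0$, we conclude that $I_\lambda[u_k,0]\to0$.
\end{proof}

\section{The limit $\lambda\to\infty$}\label{limit}
We can now prove the extension of \cite[Theorem 5.1]{pedregal}. Let $\mathcal S$ be the set of optimal pairs of \eqref{exact}.

\begin{theorem}\label{main}
Assume (H1)--(H3). Let $(u_\lambda,v_\lambda)$ be optimal for \eqref{penal}, with defect $w_\lambda$. Every sequence $\lambda\to\infty$ has a subsequence along which
$$
u_\lambda\to\tilde u\hbox{ in }H^1_0(\Omega),\qquad v_\lambda\to\tilde v\hbox{ in }L^2(\Omega),
$$
for some $(\tilde u,\tilde v)\in\mathcal S$. If \eqref{C1} also holds, then along any such subsequence $v_\lambda\to\tilde v$ and $\lambda w_\lambda\to-\mu\tilde v$ in $H^1_0(\Omega)$, and $(\tilde u,\tilde v)$ maximizes $\|\nabla v\|_2$ over $\mathcal S$. In that case, as $\lambda\to\infty$,
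$$
m_\lambda=m-\frac{\mu^2}{2\lambda}\max_{(u,v)\in\mathcal S}\|\nabla v\|_2^2+o\Big(\frac1\lambda\Big).
$$
\end{theorem}
\begin{proof}
Since $m_\lambda\le m$, \eqref{bound} holds uniformly for $\lambda\ge1$, and $w_\lambda\to0$ in $H^1_0(\Omega)$. By Theorem \ref{apriori}, $u_\lambda+w_\lambda$ is bounded in $H^2(\Omega)$. So, along a subsequence, $u_\lambda\to\tilde u$ strongly in $H^1_0(\Omega)$ and $v_\lambda\rightharpoonup\tilde v$ in $L^2(\Omega)$. The limit pair has zero defect, and
$$
m\le I[\tilde u,\tilde v]\le\liminf I[u_\lambda,v_\lambda]\le\limsup I[u_\lambda,v_\lambda]\le m .
$$
Hence $(\tilde u,\tilde v)\in\mathcal S$ and $\|v_\lambda\|_2\to\|\tilde v\|_2$, which makes the convergence of the controls strong.

Assume \eqref{C1}. By Lemma \ref{optimality}, $v_\lambda$ is bounded in $H^2(\Omega)$ and $\lambda w_\lambda=-\mu v_\lambda$. This gives both convergences in $H^1_0(\Omega)$. For any $(u,v)\in\mathcal S$, the pair $(u,v+\frac\mu\lambda\Delta v)$ has defect $-\frac\mu\lambda v$. Expanding its cost, we get
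$$
m_\lambda\le m-\frac{\mu^2}{2\lambda}\|\nabla v\|_2^2+\frac C{\lambda^2}.
$$
Conversely, the pair $(u_\lambda,v_\lambda-\frac\mu\lambda\Delta v_\lambda)$ has zero defect, and therefore
$$
m\le m_\lambda+\frac{\mu^2}{2\lambda}\|\nabla v_\lambda\|_2^2+\frac C{\lambda^2}.
$$
Together,
$$
\|\nabla v\|_2^2-\frac C\lambda\le\frac{2\lambda}{\mu^2}(m-m_\lambda)\le\|\nabla v_\lambda\|_2^2+\frac C\lambda .
$$
Passing to the limit along the subsequence shows that $\|\nabla\tilde v\|_2^2$ is the maximum over $\mathcal S$, and that the middle term converges to it. This number does not depend on the subsequence, and the expansion follows.
\end{proof}

For instance, in the plane the whole theorem applies to $\phi(u)=-(u-2)^3$, the non-linearity of the numerical tests in \cite{pedregal} with its sign reversed. This function satisfies (b) but not (a).

\begin{thebibliography}{99}
\bibitem{adhr} A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler, Dimensional estimates and rectifiability for measures satisfying linear PDE constraints, Geom. Funct. Anal. 29 (2019), 639--658.
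\bibitem{asw} R. Ayoush, D. Stolyarov, M. Wojciechowski, Sobolev martingales, arXiv:1811.08137.
\bibitem{bonnans} J. F. Bonnans, E. Casas, Optimal control of semilinear multistate systems with state constraints, SIAM J. Control Optim. 27 (1989), 446--455.
\bibitem{ckp} E. Casas, O. Kavian, J.-P. Puel, Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity, ESAIM Control Optim. Calc. Var. 3 (1998), 361--380.
\bibitem{ckstt} J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao, Global existence and scattering for rough solutions of a nonlinear Schr\"odinger equation on $\R^3$, Comm. Pure Appl. Math. 57 (2004), 987--1014.
\bibitem{esteban} M. J. Esteban, Nonlinear elliptic problems in strip-like domains: symmetry of positive vortex rings, Nonlinear Anal. 7 (1983), 365--379.
\bibitem{fursikov} A. V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, Amer. Math. Soc., Providence, 2000.
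\bibitem{hochman} M. Hochman, P. Shmerkin, Local entropy averages and projections of fractal measures, Ann. of Math. 175 (2012), 1001--1059.
\bibitem{lien} W. C. Lien, S. Y. Tzeng, H. C. Wang, Existence of solutions of semilinear elliptic problems on unbounded domains, Differential Integral Equations 6 (1993), 1281--1298.
\bibitem{lions} J.-L. Lions, Contr\^ole des syst\`emes distribu\'es singuliers, Gauthier-Villars, Paris, 1983.
\bibitem{mpw} M. Musso, F. Pacard, J. Wei, Finite-energy sign-changing solutions with dihedral symmetry for the stationary nonlinear Schr\"odinger equation, J. Eur. Math. Soc. 14 (2012), 1923--1953.
\bibitem{pedregal} P. Pedregal, On a variant of Tykhonov regularization in optimal control under PDEs, arXiv:1803.09096.
\bibitem{pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, J. Eur. Math. Soc. 25 (2023), 2127--2162.
\bibitem{vexler} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.
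\end{thebibliography}

\end{document}
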